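\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\GW}{\Omega_{GW}}
\newcommand{\HU}{\Omega_{HU}}
\newcommand{\DS}{\Omega_{DS}}
\newcommand{\QD}{\Omega_{QD}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ext}{ext}

\title{Exact Relationships among Nonlinear Scalarizing Functionals
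in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouza, Quintana and Tammer proved that the classes of scalarizing functionals
of Gerstewitz, Hiriart-Urruty and Drummond--Svaiter form an increasing chain
when the underlying Banach space is reflexive or the ordering cone is normal.
In this paper, we compare these classes for every solid closed convex cone in
every normed space. We find three independent conditions that are necessary
and sufficient for a Drummond--Svaiter functional to be an oriented distance,
and we construct a representing norm of least distortion. The chain follows
without additional hypotheses. Unless the cone is a half-space, each class is
nowhere dense in the next one for uniform convergence on order intervals, and
the last one is nowhere dense in the quasidifferentiable class. For pointwise
convergence, the three closures are then either all different or all equal.
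They are equal exactly when the base of the dual cone is a Choquet simplex
with dense extreme points, which in a separable space means the Poulsen
simplex.
\end{abstract}

\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):}
90C29, 90C48, 46A55, 46B40}

\section{Introduction}

Optimality conditions and descent methods in vector optimization are usually
obtained by composing the objective with a real functional that is monotone
and represents the ordering cone $K$. Three constructions are in common use:
the functionals with uniform level sets of Gerstewitz \cite{Ger,GeW}, the
oriented distances of Hiriart-Urruty \cite{HU}, taken with respect to any
equivalent norm, and the support functionals of Gra\~na Drummond and Svaiter
\cite{DS}. The corresponding classes are denoted by $\GW$, $\HU$ and $\DS$.

Several links between these classes are known. The dual formula for the
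oriented distance \cite{LNY,Sva} (see \cite{Han} for a recent general version)
gives $\HU\subseteq\DS$, and Svaiter \cite{Sva} identified $\DS$ with the
continuous sublinear functionals that represent the cone. The dual formulas
for the first two classes differ only in their normalization, compare
\cite[Remark 2.11]{GM}. A systematic comparison was carried out by Bouza,
Quintana and Tammer \cite{BQT}. For a closed, convex, pointed and solid cone in
a Banach space $Y$, their main result \cite[Theorem 4.10, Corollary 4.12]{BQT}
is that
\[
\GW\subseteq\HU\subseteq\DS\qquad\text{if $Y$ is reflexive or $K$ is normal.}
\]
For earlier forms of the first inclusion, see \cite{CGR,GJMM}. Strictness is
discussed in \cite{BQT} through an example in the plane. The same authors
introduced a class $\QD\supseteq\DS$ of quasidifferentiable functionals and
proved that it is strictly larger if $\Int(K^*)\neq\emptyset$
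\cite[Theorem 5.9]{BQT}.

These results do not say which functionals belong to $\HU$, for which cones the
inclusions are strict, or whether a smaller class approximates a larger one. We
answer the three questions for any solid closed convex cone $K\ne Y$ in any
normed space:
\begin{enumerate}
\item Three independent conditions on the subdifferential at $0$ characterize
$\HU$ inside $\DS$ (Theorem \ref{t-HU}). In the setting of \cite{BQT}, the third
one is redundant if and only if $K$ is normal (Theorem \ref{t-normal}).
\item If $K$ is not a half-space, then
$\GW\subsetneq\HU\subsetneq\DS\subsetneq\QD$, and each class is nowhere dense in
the next one for uniform convergence on order intervals (Corollary
\ref{c-chain}).
\item For such a cone and for pointwise convergence, $\GW$ is dense in $\HU$ if
and only if $\HU$ is dense in $\DS$, if and only if the base of $K^*$ is a
Choquet simplex with dense extreme points (Theorem \ref{t-Poulsen}).
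\end{enumerate}

We write $(Y^*,\|\cdot\|_*)$ for the dual of $(Y,\|\cdot\|)$, $U^*$ for its
closed unit ball, and $\sigma_G(y):=\sup_{g\in G}\langle g,y\rangle$ for
$G\subseteq Y^*$. The dual of a norm $N$ is $N_*$. Unless stated otherwise,
topological notions in $Y^*$ refer to the $w^*$-topology. We use freely that a
nonempty compact convex subset of $Y^*$ is determined by its support functional.

Section \ref{s-prel} collects definitions and known facts. In Section
\ref{s-gauge} we decide when the gauge of a generator of $K^*$ extends to a dual
norm. This is applied in Section \ref{s-rel} to the three sublinear classes.
Section \ref{s-point} deals with pointwise approximation and Section \ref{s-QD}
with the class $\QD$. Section \ref{s-con} contains concluding remarks.

\section{Preliminaries}\label{s-prel}

The following assumption is in force in the whole paper.

\begin{Assumption}
$Y$ is a real normed space, $K\neq Y$ is a closed convex cone in $Y$, and
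$e\in\Int(K)$ is fixed.
\end{Assumption}

Let $K^*:=\{k\in Y^*:\langle k,y\rangle\geq0\text{ for all }y\in K\}$ and
\[
B:=\{b\in K^*:\langle b,e\rangle=1\}.
\]
If $K$ contains the ball of radius $\epsilon$ around $e$, then
$\epsilon\|k\|_*\le\langle k,e\rangle$ on $K^*$. Hence $B$ is nonempty, convex,
norm bounded and compact, and $K^*=\cone(B)$. Let $A(B)$ be the Banach space of
continuous affine functions on $B$. Each $y\in Y$ defines $\hat y\in A(B)$ by
$\hat y(b):=\langle b,y\rangle$. Since $\hat e=1$, these functions are dense in
$A(B)$, see \cite[Section I.1]{Alf}. By separation,
\begin{equation}\label{e-order}
y\in K\iff\hat y\geq0\text{ on }B,\qquad y\in\Int(K)\iff\hat y>0\text{ on }B.
\end{equation}
We write $u\ll v$ if $v-u\in\Int(K)$. The set $B$ is a singleton exactly when $K$
is a half-space; for a pointed cone this means $\dim Y=1$. The seminorm
$\|y\|_e:=\max_B|\hat y|$ has the order interval $(e-K)\cap(-e+K)$ as its unit
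ball. The cone is normal if and only if this interval is bounded. Since
$\|\cdot\|_e$ is the support functional of $\conv(B\cup-B)$, normality is
equivalent to
\begin{equation}\label{e-normal}
U^*\subseteq C\conv(B\cup-B)\quad\text{for some }C>0.
\end{equation}

\begin{Definition}
A \emph{generator} of $K^*$ is a compact convex set $G\subseteq Y^*$ with
$0\notin G$ and $\cone(G)=K^*$. It is a \emph{base} if it meets each ray of $K^*$
exactly once.
\end{Definition}

For a generator $G$, put $\alpha_G:=-\sigma_G(-e)>0$ and $\beta_G:=\sigma_G(e)$.
Then $G\subseteq[\alpha_G,\beta_G]B$ and $G$ meets every ray of $K^*$, so that
\begin{equation}\label{e-ab}
\alpha_G\|y\|_e\leq\max\{\sigma_G(y),\sigma_G(-y)\}\leq\beta_G\|y\|_e .
\end{equation}

\begin{Definition}[{\cite[Definition 4.3]{BQT}}]\leavevmode
\begin{itemize}
\item $\GW$ consists of the functionals $\Psi_r(y):=\min\{t\in\R:tr\in y+K\}$,
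where $r\in\Int(K)$.
\item $\HU$ consists of the functionals
$\Psi_N(y):=d_N(y,-K)-d_N(y,Y\setminus-K)$, where $N$ is a norm equivalent to
$\|\cdot\|$ and $d_N$ is the associated distance.
\item $\DS$ consists of the functionals $\sigma_G$, where $G$ is a generator of
$K^*$.
\end{itemize}
\end{Definition}

One formula covers the functionals that we need. For $h:B\to\R$ with
$0<\inf h\leq\sup h<\infty$, let
\[
\Phi_h(y):=\sup_{b\in B}\frac{\langle b,y\rangle}{h(b)}.
\]
The closed convex hull of $\{b/h(b):b\in B\}$ lies in $[1/\sup h,1/\inf h]B$ and
is therefore a generator. Thus $\Phi_h\in\DS$. The next lemma is known, see
\cite{LNY}, \cite[Proposition 4]{Sva} and \cite[Section 4]{BQT}. We include the
short proof to cover Assumption 1.

\begin{Lemma}\label{l-dual}
Let $r\in\Int(K)$ and let $N$ be an equivalent norm. Then
$\Psi_r=\Phi_{\hat r}$ and $\Psi_N=\Phi_{N_*}$. In particular, both belong to
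$\DS$, with respective generators
\[
B_r:=\{k\in K^*:\langle k,r\rangle=1\},\qquad
G_N:=\overline{\conv}\{k\in K^*:N_*(k)=1\}.
\]
\end{Lemma}

\begin{proof}
The first formula follows from \eqref{e-order}. Let
$S:=\{k\in K^*:N_*(k)=1\}$. Suppose that $y\notin-K$ and put $d:=d_N(y,-K)$. For
$k\in S$ and $z\in-K$ we have
$\langle k,y\rangle\leq\langle k,y-z\rangle\leq N(y-z)$, so $\sigma_S(y)\leq d$.
Separating $-K$ from the open $N$-ball of radius $d$ around $y$ gives $k\in S$
with $\langle k,y\rangle\geq d$.

Now let $y\in-K$ and $t\geq0$. Then $d_N(y,Y\setminus-K)\geq t$ holds if and only
if $-K$ contains the closed $N$-ball of radius $t$ around $y$, that is, if and
only if $\langle k,y\rangle+t\leq0$ for all $k\in S$. Hence
$\Psi_N(y)=\sigma_S(y)$ in both cases.
\end{proof}

Section \ref{s-point} relies on the following classical result.

\begin{Theorem}[{Edwards \cite{Edw}, see also \cite[Section II.3]{Alf}}]
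\label{t-Edwards}
The following properties of the compact convex set $B$ are equivalent:
\begin{enumerate}
\item $B$ is a Choquet simplex.
\item If $f,-g:B\to\R$ are convex and upper semicontinuous and $f\leq g$, then
$f\leq a\leq g$ for some $a\in A(B)$.
\item If $a_1,\dots,a_4\in A(B)$ and $\max\{a_1,a_2\}<\min\{a_3,a_4\}$ on $B$,
then some $a\in A(B)$ satisfies $\max\{a_1,a_2\}<a<\min\{a_3,a_4\}$ on $B$.
\end{enumerate}
\end{Theorem}

Poulsen \cite{Pou} constructed a norm compact Choquet simplex in $\ell_2$ that
has more than one point and whose extreme points are dense. Up to affine
homeomorphism, it is the only metrizable Choquet simplex with these two
properties \cite{LOS}.

\section{Gauges of generators of dual cones}\label{s-gauge}

In this section, we ask when a generator is shaped by a dual norm. The
\emph{gauge} of a generator $G$ is
\[
p_G(k):=\min\{t\geq0:k\in tG\},\qquad k\in K^*.
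\]
It is the Minkowski functional of the compact convex set $G_0:=[0,1]G$. Hence it
is sublinear on $K^*$, and $G_0=\{k\in K^*:p_G(k)\leq1\}$. The set
\[
G^{\rm out}:=\{k\in K^*:p_G(k)=1\}
\]
consists of the outermost points of $G$ on the rays of $K^*$. We consider the
conditions
\begin{enumerate}[label=(H\arabic*)]
\item $G=\overline{\conv}(G^{\rm out})$;
\item $p_G(k)\leq p_G(k+l)+p_G(l)$ for all $k,l\in K^*$;
\item there is $L>0$ such that $|p_G(k)-p_G(l)|\leq L\|k-l\|_*$ for all
$k,l\in K^*$.
\end{enumerate}

\begin{Lemma}\label{l-gauge}
If $N$ is an equivalent norm, then the gauge of $G_N$ is the restriction of $N_*$
to $K^*$. In particular, $G_N$ satisfies {\rm(H1)--(H3)}.
\end{Lemma}

\begin{proof}
Let $k\in K^*\setminus\{0\}$. From $k/N_*(k)\in G_N$ we get
$p_{G_N}(k)\leq N_*(k)$. The unit ball of $N_*$ is closed and convex, so it
contains $G_N$. Thus $k\in tG_N$ implies $N_*(k)\leq t$, which is the reverse
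inequality. Now (H1) is the definition of $G_N$, while (H2) and (H3) follow from
the triangle inequality and the equivalence of the norms.
\end{proof}

The converse is an extension result.

\begin{Proposition}\label{p-ext}
Let $G$ be a generator that satisfies {\rm(H2)}, and {\rm(H3)} with constant $L$.
Then
\begin{equation}\label{e-N}
N(y):=\max\left\{\sigma_G(y),\ \sigma_G(-y),\ \frac{\|y\|}{L}\right\}
\end{equation}
is an equivalent norm, and $N_*=p_G$ on $K^*$.
\end{Proposition}

\begin{proof}
Since $G$ is norm bounded, $N$ is an equivalent norm. It is the support
functional of
\[
D:=\conv\left(G_0\cup(-G_0)\cup L^{-1}U^*\right).
\]
This set is compact, being the convex hull of three compact convex sets. Hence
$D$ is the unit ball of $N_*$, and it suffices to prove that $D\cap K^*=G_0$.

Clearly $G_0\subseteq D\cap K^*$. Conversely, write $k\in D\cap K^*$ as
$k=\lambda_1g_1-\lambda_2g_2+\lambda_3w$, where $g_1,g_2\in G_0$,
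$\|w\|_*\leq1/L$, $\lambda_i\geq0$ and $\sum\lambda_i=1$. The points
$k+\lambda_2g_2$ and $\lambda_1g_1$ belong to $K^*$ and differ by $\lambda_3w$.
Using first (H2) and then (H3), we obtain
\[
p_G(k)\leq p_G(k+\lambda_2g_2)+\lambda_2
\leq p_G(\lambda_1g_1)+\lambda_3+\lambda_2\leq1 .
\]
Therefore $k\in G_0$.
\end{proof}

\begin{Lemma}\label{l-normal}
If $K$ is normal, then {\rm(H2)} implies {\rm(H3)}.
\end{Lemma}

\begin{proof}
Let $k,l\in K^*$. By \eqref{e-normal}, $k-l=m-m'$ with $m,m'\in K^*$ and
$\langle m+m',e\rangle\leq C\|k-l\|_*$. Since $k+m'=l+m$ and
$p_G\leq\langle\cdot,e\rangle/\alpha_G$, we have
\[
p_G(k)\leq p_G(l+m)+p_G(m')\leq p_G(l)+p_G(m)+p_G(m')
\leq p_G(l)+\frac{C}{\alpha_G}\|k-l\|_* .\qedhere
\]
\end{proof}

\section{Relationships among the three sublinear classes}\label{s-rel}

We are now able to describe $\HU$ exactly. The \emph{distortion} of an equivalent
norm $N$ is the least quotient $c_2/c_1$ of positive constants with
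$c_1\|\cdot\|\leq N\leq c_2\|\cdot\|$.

\begin{Theorem}\label{t-HU}
Let $G$ be a generator of $K^*$. Then $\sigma_G\in\HU$ if and only if $G$
satisfies {\rm(H1)}, {\rm(H2)} and {\rm(H3)}. In this case, $\sigma_G=\Psi_N$ for
the norm \eqref{e-N}. If $L$ is the least constant in {\rm(H3)}, this norm has
the smallest distortion among all norms representing $\sigma_G$, namely
$L\sup_{g\in G}\|g\|_*$.
\end{Theorem}

\begin{proof}
If $\sigma_G=\Psi_N$, then $G=G_N$, and the conditions hold by Lemma
\ref{l-gauge}. Conversely, assume (H1)--(H3) and define $N$ by \eqref{e-N}.
Proposition \ref{p-ext} gives $G_N=\overline{\conv}(G^{\rm out})=G$, so
$\Psi_N=\sigma_G$ by Lemma \ref{l-dual}.

Let $L$ be the least constant and $M:=\sup_{g\in G}\|g\|_*$. Applying (H3) to $0$
and a point of $G^{\rm out}$ yields $LM\geq1$. Hence the norm \eqref{e-N} lies
between $\|\cdot\|/L$ and $M\|\cdot\|$. On the other hand, suppose that
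$\sigma_G=\Psi_{N'}$ and $c_1\|\cdot\|\leq N'\leq c_2\|\cdot\|$. Then
$\|\cdot\|_*/c_2\leq N'_*\leq\|\cdot\|_*/c_1$, and $p_G=N'_*$ on $K^*$. It follows
that $L\leq1/c_1$ and $M\leq c_2$, so $c_2/c_1\geq LM$.
\end{proof}

\begin{Corollary}\label{c-incl}
We have $\GW\subseteq\HU\subseteq\DS$. For $r\in\Int(K)$, the functional $\Psi_r$
is the oriented distance for the norm
$\max\{\Psi_r(y),\Psi_r(-y),\|y\|/\|r\|\}$.
\end{Corollary}

\begin{proof}
The gauge of $B_r$ is $\langle\cdot,r\rangle$, so (H1)--(H3) hold with
$L=\|r\|$. The second inclusion is part of Lemma \ref{l-dual}.
\end{proof}

\begin{Remark}
The unit ball in Corollary \ref{c-incl} is an order interval intersected with a
ball. This combines two devices from the proof of \cite[Theorem 4.10]{BQT}, where
the order interval is used in the normal case and a truncation in $Y^*$ in the
reflexive case.
\end{Remark}

The following elements of $\HU$ will serve as test functionals.

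\begin{Lemma}\label{l-test}
Let $r\in\Int(K)$, $y_1,\dots,y_n\in Y$ and $h:=\hat r+\sum_i|\hat y_i|$. Then
$\Phi_h\in\HU$, and its generator has the gauge
$k\mapsto\langle k,r\rangle+\sum_i|\langle k,y_i\rangle|$.
\end{Lemma}

\begin{proof}
Let $N$ be the norm of Corollary \ref{c-incl} and $V$ its unit ball, so that
$N_*=\langle\cdot,r\rangle$ on $K^*$. The Minkowski functional of
$V+\sum_i[-1,1]y_i$ is an equivalent norm whose dual is
$N_*+\sum_i|\langle\cdot,y_i\rangle|$. Apply Lemmas \ref{l-dual} and
\ref{l-gauge}.
\end{proof}

None of the three conditions in Theorem \ref{t-HU} follows from the other two.

\begin{Example}\label{ex-indep}\leavevmode
\begin{enumerate}
\item For $G=[1,2]B$ we have $p_G=\frac12\langle\cdot,e\rangle$ and
$G^{\rm out}=2B$. Only (H1) fails.

\item Let $Y=\R^2$, $K=\R^2_+$ and $G=\conv\{(1,0),(0,1),(4,1)\}$. Then
$p_G(k)=\max\{k_2,k_1-3k_2\}$. This function is Lipschitz and equals $1$ at the
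three vertices, so (H1) and (H3) hold. For $k=(1,0)$ and $l=(0,\frac14)$,
condition (H2) would read $1\leq\frac14+\frac14$.

\item Let $Y=C^1[0,1]$ with $\|y\|=\max\{\|y\|_\infty,\|y'\|_\infty\}$, and let
$K$ be the cone of nonnegative functions. Here $Y$ is not reflexive, $K$ is not
normal, and $K^*$ consists of the finite nonnegative Borel measures. For a
continuous function $w>0$, the set $G=\{\mu\in K^*:\int w\,d\mu=1\}$ is a base,
and
\[
\sigma_G(y)=\max_{t\in[0,1]}\frac{y(t)}{w(t)},\qquad p_G(\mu)=\int w\,d\mu .
\]
Conditions (H1) and (H2) hold. Since $\|\delta_s-\delta_t\|_*\leq|s-t|$,
condition (H3) forces $w$ to be Lipschitz. Conversely, a Lipschitz function $w$
is the uniform limit of a bounded sequence in $Y$, which gives (H3). Finally,
$G=B_r$ means $w=r$. Thus
\[
\sigma_G\in\GW\iff w\in C^1[0,1],\qquad
\sigma_G\in\HU\iff w\text{ is Lipschitz}.
\]
\end{enumerate}
\end{Example}

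\begin{Remark}
By Example \ref{ex-indep}(iii), the description of $\GW$ through bases in
\cite[Proposition 4.6]{BQT} has to be read as referring to bases cut out by a
$w^*$-closed hyperplane.
\end{Remark}

Normality is not needed for the inclusions. The next theorem identifies its exact
role.

\begin{Theorem}\label{t-normal}
Let $Y$ be a Banach space and let $K$ be pointed. The following statements are
equivalent:
\begin{enumerate}
\item $K$ is normal.
\item $\sigma_G\in\HU$ for every generator $G$ satisfying {\rm(H1)} and
{\rm(H2)}.
\item $\sigma_G\in\HU$ for every base $G$ of $K^*$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i)$\Rightarrow$(ii) follows from Lemma \ref{l-normal} and Theorem \ref{t-HU}.

(ii)$\Rightarrow$(iii). A base satisfies $G=G^{\rm out}$, and hence (H1). For
$k,l\in K^*\setminus\{0\}$, the point $(k+l)/(p_G(k)+p_G(l))$ is a convex
combination of $k/p_G(k)$ and $l/p_G(l)$. It therefore lies in $G^{\rm out}$. So
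$p_G$ is additive, and (H2) holds.

(iii)$\Rightarrow$(i). Let $Z:=K^*-K^*$. Since $B$ lies in a hyperplane that
misses $0$, every $a\in A(B)$ extends linearly to $Z$ by
$a(sb-tb'):=sa(b)-ta(b')$, where $s,t\geq0$ and $b,b'\in B$. For fixed $w\in Z$,
the map $a\mapsto a(w)$ is a continuous linear functional on $A(B)$.

Suppose that $a>0$ on $B$. The convex set $\{k\in K^*:a(k)=1\}$ is the image of
$B$ under the continuous map $b\mapsto b/a(b)$. It is thus a base, with gauge
$a$. By (iii) and Theorem \ref{t-HU} it satisfies (H3), which says that $a$ is
bounded on $Z\cap U^*$. Subtracting multiples of $\hat e$, we see that every
$a\in A(B)$ is bounded on $Z\cap U^*$. The uniform boundedness principle provides
$C>0$ such that $|a(w)|\leq C\max_B|a|$ for all $a\in A(B)$ and $w\in Z\cap U^*$.
In particular, $\langle w,y\rangle\leq C\|y\|_e$ for these $w$ and all $y\in Y$.
Consequently,
\[
Z\cap U^*=C\conv(B\cup-B)\cap U^*,
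\]
and this set is compact. By the Krein--\v Smulian theorem, $Z$ is $w^*$-closed.
Its annihilator in $Y$ is $K\cap-K=\{0\}$, so $Z=Y^*$. The last display now
gives \eqref{e-normal}.
\end{proof}

In the rest of this section, we measure the size of each class inside the next.
On the set of positively homogeneous functionals that are $K$-monotone (that is,
$\Psi(y)\leq\Psi(z)$ whenever $z-y\in K$), consider the metric
\[
\rho(\Psi,\Phi):=\sup_{\|y\|_e\leq1}|\Psi(y)-\Phi(y)| .
\]
It is finite by monotonicity, and it describes uniform convergence on order
intervals. For normal cones, this is uniform convergence on the unit ball of $Y$.
Recall that a set $\mathcal A$ is nowhere dense in a space $\mathcal X$ if it lies
in a closed set $\mathcal F$ and every point of $\mathcal A$ is a limit of points
of $\mathcal X\setminus\mathcal F$.

If $K$ is not a half-space, then $B$ contains two linearly independent points, and
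we fix
\begin{equation}\label{e-v}
b_+,b_-\in B,\quad v\in Y\qquad\text{with}\qquad\langle b_\pm,v\rangle=\pm1 .
\end{equation}

\begin{Theorem}\label{t-nowhere}
With respect to $\rho$, the following statements hold:
\begin{enumerate}
\item If $K$ is not a half-space, then $\GW$ is nowhere dense in $\HU$.
\item $\HU$ is nowhere dense in $\DS$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) On $\DS$, the function
\[
\omega(\Psi):=\inf_{\|y\|_e=1}\bigl(\Psi(y)+\Psi(-y)\bigr)
\]
is nonnegative and $\rho$-continuous. It vanishes on $\GW$, because
$\Psi_r(\pm r)=\pm1$. Fix $r\in\Int(K)$ and put
$h_\delta:=\hat r+\delta|\hat v|$ for $\delta>0$. By Lemma \ref{l-test},
$\Phi_{h_\delta}\in\HU$. Moreover,
$\rho(\Phi_{h_\delta},\Psi_r)\leq\max_B|1/h_\delta-1/\hat r|\to0$ as
$\delta\downarrow0$. It remains to prove that $\omega(\Phi_{h_\delta})>0$.

Let $G$ be the generator of $\Phi_{h_\delta}$, and let $m\in G$ be the midpoint of
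$b_+/h_\delta(b_+)$ and $b_-/h_\delta(b_-)$. These two points have gauge $1$ and
take opposite signs at $v$. The formula for the gauge in Lemma \ref{l-test} gives
$\theta:=p_G(m)\in(0,1)$. Let $\|y\|_e=1$. The number
$\ell:=\sigma_G(y)+\sigma_G(-y)$ is the length of the interval
$\{\langle g,y\rangle:g\in G\}$. Since $m$ and $m/\theta$ both lie in $G$, we have
$(\theta^{-1}-1)|\langle m,y\rangle|\leq\ell$. By \eqref{e-ab},
\[
\alpha_G\leq\max_{g\in G}|\langle g,y\rangle|\leq|\langle m,y\rangle|+\ell
\leq\frac{\ell}{1-\theta}.
\]
Hence $\omega(\sigma_G)\geq(1-\theta)\alpha_G>0$.

(ii) Consider the $\rho$-continuous function
\[
\kappa(\Psi):=\Psi(-e)+\inf_{\|z\|_e=1}\max\{\Psi(z),\Psi(-z)\}.
\]
Let $N$ be an equivalent norm and $t>-\Psi_N(-e)=d_N(-e,Y\setminus-K)$. There is
$z$ with $N(z)<t$ and $z-e\notin-K$. Then $\|z\|_e>1$ and
$\Psi_N(\pm z)\leq N(z)<t$. Normalizing $z$ and letting $t$ decrease, we get
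$\kappa(\Psi_N)\leq0$.

On the other hand, if $G$ is a generator and $\delta>0$, then
$G_\delta:=[1,1+\delta]G$ is a generator, and
$\sigma_{G_\delta}=\max\{\sigma_G,(1+\delta)\sigma_G\}$. From
$\sigma_{G_\delta}(-e)=-\alpha_G$ and \eqref{e-ab} we obtain
$\kappa(\sigma_{G_\delta})\geq\delta\alpha_G>0$ and
$\rho(\sigma_{G_\delta},\sigma_G)\leq\delta\beta_G$. The assertion follows.
\end{proof}

\section{Pointwise approximation}\label{s-point}

We now ask whether a smaller class can imitate a larger one on any finite set of
points. In this section, $\DS$ carries the topology of pointwise convergence on
$Y$. We isolate two obstructions to density and then prove that there are no
others. The first one concerns the set $\ext B$ of extreme points of $B$.

\begin{Lemma}\label{l-extreme}
If $\GW$ is dense in $\HU$, or if $\HU$ is dense in $\DS$, then $\ext B$ is dense
in $B$.
\end{Lemma}

\begin{proof}
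Let $T:=\overline{\ext B}$ and $E:=\cone(T)$. For each generator $G$, the set
$G\cap E=G\cap[0,\beta_G]T$ is nonempty and compact. For $y\in Y$, put
\[
\mathcal E_y:=\{\sigma_G\in\DS:\sigma_G(y)=\sigma_{G\cap E}(y)\}.
\]

\underline{Claim 1:} $\mathcal E_y$ is closed in $\DS$.

Let $(\sigma_{G_i})$ be a net in $\mathcal E_y$ that converges to $\sigma_G$.
Choose $k_i\in G_i\cap E$ with $\langle k_i,y\rangle=\sigma_{G_i}(y)$. Eventually,
$k_i$ lies in the compact set $[0,\beta_G+1]T$, so the net has a cluster point
$k\in E$. From $k_i\leq\sigma_{G_i}$ on $Y$ we get $k\leq\sigma_G$ on $Y$, that is,
$k\in G$. Also $\langle k,y\rangle=\sigma_G(y)$, which proves the claim.

\underline{Claim 2:} $\GW\subseteq\mathcal E_e$ and $\HU\subseteq\mathcal E_{-e}$.

Every element of $A(B)$ attains its extrema on $\ext B$. Hence
$\Psi_r(e)=1/\min_B\hat r$ is the value at $e$ of some
$b/\hat r(b)\in B_r\cap E$. Similarly, $N_*$ is a supremum of elements of $A(B)$,
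so $\Psi_N(-e)=-1/\sup_BN_*=-1/\sup_{\ext B}N_*$. Since $b/N_*(b)\in G_N\cap E$ for
$b\in\ext B$, the claim follows.

Suppose now that there is $b_0\in B\setminus T$. On the generator
$G:=\conv(B\cup\{b_0/2\})$, the function $\langle\cdot,-e\rangle$ is maximal only
at $b_0/2\notin E$. So $\sigma_G\notin\mathcal E_{-e}$, and $\HU$ is not dense in
$\DS$.

By the definition of the $w^*$-topology, there are $y_1,\dots,y_n\in Y$ with
$\sum_i|\hat y_i(b)-\hat y_i(b_0)|\geq1$ for all $b\in T$. Subtracting multiples of
$e$, we may assume that $\hat y_i(b_0)=0$. Let $h:=1+\sum_i|\hat y_i|$. By Lemma
\ref{l-test}, $\Phi_h\in\HU$, and the gauge of its generator $G'$ is at least $2$
on $T$. Therefore $\sigma_{G'\cap E}(e)\leq\frac12$, while $\Phi_h(e)=1$. So
$\Phi_h\notin\mathcal E_e$, and $\GW$ is not dense in $\HU$.
\end{proof}

The second obstruction is order-theoretic.

\begin{Lemma}\label{l-simplex}
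If $\GW$ is dense in $\HU$, or if $\HU$ is dense in $\DS$, then $B$ is a Choquet
simplex.
\end{Lemma}

\begin{proof}
Let $u_1,u_2\ll v_1,v_2$ in $Y$. We will find $z\in Y$ with
\begin{equation}\label{e-interp}
u_1,u_2\ll z\ll v_1,v_2 .
\end{equation}
Since the functions $\hat y$ are dense in $A(B)$, this implies property (iii) of
Theorem \ref{t-Edwards}.

\medskip\underline{Case 1:} $\GW$ is dense in $\HU$.

After a translation by a multiple of $e$, we have $0\ll u_1,u_2$. Choose
$\lambda>1$ with $\lambda u_i\ll v_j$ for $i,j=1,2$, and let
\[
h:=\lambda\max\{\hat u_1,\hat u_2\}
=\tfrac\lambda2(\hat u_1+\hat u_2)+\left|\tfrac\lambda2(\hat u_1-\hat u_2)\right|.
\]
Then $\Phi_h\in\HU$ by Lemma \ref{l-test}. Moreover, $\Phi_h(u_i)<1$ and
$\Phi_h(-v_j)<-1$. By density, some $\Psi_z$ with $z\in\Int(K)$ satisfies the same
four inequalities. By Lemma \ref{l-dual}, they say that
$\hat u_i<\hat z<\hat v_j$ on $B$, which is \eqref{e-interp}.

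\medskip\underline{Case 2:} $\HU$ is dense in $\DS$.

Call $x\in Y$ \emph{admissible} if there is $z$ with $u_1,x\ll z\ll v_1,v_2$. The
symmetry of a norm allows us to double the distance from $u_1$ of an admissible
point.

\underline{Claim:} If $x\ll v_1,v_2$ and $\frac12(u_1+x)$ is admissible, then $x$
is admissible.

The claim is invariant under a common translation of $u_1,x,v_1,v_2$. We may
therefore assume that $u_1,\frac12(u_1+x)\ll0\ll v_1,v_2$. With $v_3:=-u_1$, we
then have $0,x\ll v_j$ for $j=1,2,3$. Let $m:=\min_j\hat v_j>0$, and choose
$\theta\in(0,1)$ such that $\hat x<\theta m$ on $B$. The functional
$\Phi_{\theta m}\in\DS$ satisfies $\Phi_{\theta m}(x)<1$ and
$\Phi_{\theta m}(-v_j)\leq-1/\theta<-1$. By density, there is an equivalent norm
$N$ with
\[
\Psi_N(x)<1,\qquad\Psi_N(-v_j)<-1\quad(j=1,2,3).
\]
The first inequality gives $z\in x+K$ with $N(z)<1$. Adding a small positive
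multiple of $e$, we can arrange that $x\ll z$. By Lemma \ref{l-dual}, the other
inequalities give
\[
|\hat z(b)|\leq N(z)N_*(b)<\hat v_j(b)\qquad(b\in B,\ j=1,2,3).
\]
Hence $z\ll v_1,v_2$ and $-z\ll v_3$. The last relation means $u_1\ll z$, and the
claim is proved.

Put $x_n:=u_1+2^{-n}(u_2-u_1)$ for $n\geq0$. Then $x_n\ll v_1,v_2$ and
$x_{n+1}=\frac12(u_1+x_n)$. Take $\epsilon>0$ with $u_1+\epsilon e\ll v_1,v_2$. For
large $n$ we have $u_1,x_n\ll u_1+\epsilon e$, so $x_n$ is admissible. After $n$
applications of the claim, $x_0=u_2$ is admissible. This is \eqref{e-interp}.
\end{proof}

We arrive at the main result of this section.

\begin{Theorem}\label{t-Poulsen}
Suppose that $K$ is not a half-space. For the topology of pointwise convergence,
the following statements are equivalent:
\begin{enumerate}
\item $\GW$ is dense in $\HU$.
\item $\HU$ is dense in $\DS$.
\item $\GW$ is dense in $\DS$.
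\item $B$ is a Choquet simplex and $\ext B$ is dense in $B$.
\end{enumerate}
Consequently, the closures of $\GW$, $\HU$ and $\DS$ in $\DS$ are either all equal
or pairwise different.
\end{Theorem}

\begin{proof}
By Corollary \ref{c-incl}, (iii) implies (i) and (ii). By Lemmas \ref{l-extreme}
and \ref{l-simplex}, each of these implies (iv). Assume (iv), let $G$ be a
generator, and let
\[
s_i<\sigma_G(y_i)<t_i\qquad(i=1,\dots,n).
\]
We must find $r\in\Int(K)$ with $s_i<\Psi_r(y_i)<t_i$ for all $i$. By enlarging
the list and decreasing some $t_i$, we may assume that every $t_i$ is nonzero, that
$y_1=e$ and $y_2=-e$, and that $t_2<0<t_1$.

\medskip\underline{Step 1:} The upper bounds.

Define the continuous functions
\[
f:=\max_{i:\,t_i>0}\frac{\hat y_i}{t_i},\qquad
g:=\min_{i:\,t_i<0}\frac{\hat y_i}{t_i}
\]
on $B$. Then $f$ is convex, $g$ is concave and $f\geq1/t_1>0$. For $b\in B$ and
$\lambda\in\R$,
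\begin{equation}\label{e-fg}
f(b)<\lambda<g(b)\iff\hat y_i(b)<t_i\lambda\ \text{ for all }i.
\end{equation}
The right-hand side holds whenever $\lambda>0$ and $b/\lambda\in G$. Since $G$
meets every ray of $K^*$, we conclude that $f<g$ on $B$.

\medskip\underline{Step 2:} The lower bounds.

For each $i$, write a maximizer of $\langle\cdot,y_i\rangle$ on $G$ as
$b_i/\lambda_i$, with $b_i\in B$ and $\lambda_i>0$. Then
\begin{equation}\label{e-bi}
f(b_i)<\lambda_i<g(b_i),\qquad\hat y_i(b_i)>s_i\lambda_i .
\end{equation}
These conditions are open in $b_i$. The convex set $B$ has more than one point, so
it has no isolated points. By (iv), each of its nonempty open subsets contains
infinitely many extreme points. We can thus replace $b_1,\dots,b_n$ by distinct
extreme points of $B$ that still satisfy \eqref{e-bi}.

\medskip\underline{Step 3:} Construction of $r$.

Choose $\epsilon>0$ such that $f+\epsilon\leq g-\epsilon$ on $B$ and
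$f(b_i)+\epsilon\leq\lambda_i\leq g(b_i)-\epsilon$ for all $i$. Define
$\tilde f(b_i):=\tilde g(b_i):=\lambda_i$, and let $\tilde f:=f+\epsilon$ and
$\tilde g:=g-\epsilon$ at all other points. Raising a continuous convex function at
finitely many extreme points produces an upper semicontinuous convex function.
Hence Theorem \ref{t-Edwards}(ii) applies to $\tilde f\leq\tilde g$. It gives
$a\in A(B)$ with $f+\epsilon\leq a\leq g-\epsilon$ and $a(b_i)=\lambda_i$.

Take $r\in Y$ with $\hat r$ so close to $a$ that $f<\hat r<g$ on $B$ and
$\hat y_i(b_i)>s_i\hat r(b_i)$ for all $i$. Then $\hat r>0$, so $r\in\Int(K)$. By
\eqref{e-fg}, the number $\Psi_r(y_i)=\max_B(\hat y_i/\hat r)$ is smaller than
$t_i$. Evaluating at $b_i$ shows that it is larger than $s_i$. This proves (iii).
\end{proof}

\begin{Remark}
In finite dimensions a simplex has finitely many extreme points, so the three
closures in Theorem \ref{t-Poulsen} are different. If $Y$ is separable, then $B$ is
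metrizable, and by \cite{LOS} condition (iv) says that $B$ is affinely homeomorphic
to the Poulsen simplex.
\end{Remark}

The exceptional case occurs in a Hilbert space, and in a strong form.

\begin{Example}
Let $P\subseteq\ell_2$ be the norm compact Poulsen simplex, translated so that
$0\in P$, and let $X$ be its closed linear span. In $Y:=X\times\R$, consider
\[
K:=\{(x,t):\langle q,x\rangle+t\geq0\text{ for all }q\in P\},\qquad e:=(0,1).
\]
This cone is closed, convex, pointed and solid. By the bipolar theorem,
$B=P\times\{1\}$, so Theorem \ref{t-Poulsen}(iv) holds. By the Arzel\`a--Ascoli
theorem, the unit ball of $Y$ is totally bounded for $\|\cdot\|_e$. By
\eqref{e-ab}, each $\sigma_G$ is Lipschitz for $\|\cdot\|_e$ with constant
$\sigma_G(e)$. Hence pointwise convergence in $\DS$ implies uniform convergence on
the unit ball.

Every element of $\DS$ is therefore a limit of Gerstewitz functionals, uniformly on
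the unit ball of $Y$. In particular, for cones that are not normal, order intervals
cannot in general be replaced by balls in Theorem \ref{t-nowhere}.
\end{Example}

\section{The quasidifferentiable class}\label{s-QD}

It remains to compare $\DS$ with $\QD$. The hypothesis $\Int(K^*)\neq\emptyset$ of
\cite[Theorem 5.9]{BQT} fails, for instance, for the natural cones of $C[0,1]$ and
$\ell_\infty$. We remove it and strengthen the conclusion. For a compact set
$G\subseteq Y^*$, let $G^y:=\{g\in G:\langle g,y\rangle=\sigma_G(y)\}$.

\begin{Definition}[{\cite[Definition 5.6]{BQT}}]\label{d-pair}
Two nonempty compact convex sets $G,H\subseteq Y^*$ form a \emph{scalarization
pair} if
\begin{enumerate}
\item $H^y\subseteq G^y-K^*$ and $G^y\subseteq H^y+K^*$ for all $y\in Y$;
\item $G\cap H=\emptyset$;
\item $H\subseteq G-\{y^*\in Y^*:\langle y^*,y\rangle>0\}$ for all $y\notin-K$.
\end{enumerate}
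The class $\QD$ consists of the functionals $\sigma_G-\sigma_H$ given by such
pairs.
\end{Definition}

The next lemma is essentially \cite[Lemmas 5.4 and 5.5]{BQT}, where reflexivity is
assumed for one implication.

\begin{Lemma}\label{l-pair}
Two disjoint nonempty compact convex sets $G,H\subseteq Y^*$ form a scalarization
pair if and only if $\Psi:=\sigma_G-\sigma_H$ is $K$-monotone and positive outside
$-K$. In particular, $\DS\subseteq\QD$.
\end{Lemma}

\begin{proof}
The functional $\Psi$ is continuous on lines, and its directional derivative at $y$
is $\sigma_{G^y}-\sigma_{H^y}$. Hence $\Psi$ is $K$-monotone if and only if, for
every $y$, we have $\sigma_{H^y}\leq\sigma_{G^y}$ on $K$ and
$\sigma_{G^y}\leq\sigma_{H^y}$ on $-K$. The closed convex set $G^y-K^*$ has support
functional $\sigma_{G^y}$ on $K$ and $+\infty$ elsewhere. Likewise, $H^y+K^*$ has
support functional $\sigma_{H^y}$ on $-K$ and $+\infty$ elsewhere. So monotonicity
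is equivalent to Definition \ref{d-pair}(i).

The right-hand side of Definition \ref{d-pair}(iii) equals
$\{y^*:\langle y^*,y\rangle<\sigma_G(y)\}$. Since $H$ is compact, it lies in this
set exactly when $\Psi(y)>0$. For the last assertion, take $H=\{0\}$.
\end{proof}

\begin{Theorem}\label{t-QD}
If $K$ is not a half-space, then $\DS$ is nowhere dense in $(\QD,\rho)$.
\end{Theorem}

\begin{proof}
The convex elements of $\QD$ form a closed set containing $\DS$. It is thus enough
to approximate a given $\sigma_G\in\DS$ by nonconvex elements of $\QD$.

Take $b_\pm$ and $v$ from \eqref{e-v}. The convex function
$t\mapsto\sigma_G(e+tv)$ is differentiable at some $t_0\in(-1,1)$. Put
$k_\pm:=b_\pm/(1\pm t_0)$ and
\[
\phi(y):=\min\{\langle k_+,y\rangle^+,\langle k_-,y\rangle^+\},\qquad
\Theta_\delta:=\sigma_G+\delta\phi\quad(\delta>0),
\]
where $s^+:=\max\{s,0\}$. Then $\Theta_\delta$ is $K$-monotone and positive outside
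$-K$, and $\rho(\Theta_\delta,\sigma_G)\leq\delta\phi(e)$. The identity
$\min\{s^+,t^+\}=s^++t^+-\max\{s,t,0\}$ shows that
$\Theta_\delta=\sigma_{G'}-\sigma_H$, where
\[
G':=G+[0,\delta]k_++[0,\delta]k_-,\qquad H:=\delta\conv\{0,k_+,k_-\}.
\]
We have $\langle\cdot,e\rangle\geq\alpha_G$ on $G'$ and
$\langle\cdot,e\rangle\leq\delta/(1-|t_0|)$ on $H$. For small $\delta$ these sets
are therefore disjoint, and $\Theta_\delta\in\QD$ by Lemma \ref{l-pair}.

Finally, for $|t|<1$,
\[
\phi(e+tv)=\min\left\{\frac{1+t}{1+t_0},\frac{1-t}{1-t_0}\right\}.
\]
At $t_0$ this function has a positive left derivative and a negative right
derivative. By the choice of $t_0$, the left derivative of
$t\mapsto\Theta_\delta(e+tv)$ at $t_0$ exceeds the right one. Hence $\Theta_\delta$
is not convex.
\end{proof}

\begin{Corollary}\label{c-chain}
If $K$ is not a half-space, in particular if $K$ is pointed and $\dim Y\geq2$, then
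\[
\GW\subsetneq\HU\subsetneq\DS\subsetneq\QD,
\]
and each class is nowhere dense in the next one with respect to $\rho$. If $K$ is a
half-space, then $\GW=\HU\subsetneq\DS\subsetneq\QD$.
\end{Corollary}

\begin{proof}
The first statement combines Corollary \ref{c-incl}, Lemma \ref{l-pair} and
Theorems \ref{t-nowhere} and \ref{t-QD}. Let $B=\{b\}$. Then Lemma \ref{l-dual}
gives $\Psi_N=\Psi_r$ for $r=N_*(b)e$, and Theorem \ref{t-nowhere}(ii) still
applies. By Lemma \ref{l-pair}, the sets $\{3b\}$ and $[1,2]b$ form a scalarization
pair. It defines the nonconvex functional
$\min\{\langle b,\cdot\rangle,2\langle b,\cdot\rangle\}$.
\end{proof}

\section{Conclusions}\label{s-con}

The comparison theorems of \cite{BQT} have been strengthened in three respects.
\begin{itemize}
\item The inclusions $\GW\subseteq\HU\subseteq\DS$ are now consequences of an exact
description of $\HU$. It holds without completeness, reflexivity, pointedness or
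normality, and it provides a representing norm of least distortion.
\item Strictness is decided for every solid cone. Apart from half-spaces, each of
the first three classes is nowhere dense in its successor for uniform convergence
on order intervals.
\item For pointwise convergence, the two gaps between the sublinear classes close
simultaneously or not at all, again apart from half-spaces. They close exactly when
$B$ is a Choquet simplex with dense extreme points.
\end{itemize}
When $B$ is not such a simplex, Lemmas \ref{l-extreme} and \ref{l-simplex} show
that the pointwise closures of $\GW$ and $\HU$ are proper, but do not identify them.
An intrinsic description of these two closures is left open.

\end{document}
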